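# The local entropy transition and the onset of efficient learning for arbitrary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica calculations predict that an overparameterized classifier with binary weights crosses two thresholds as it is widened. Solutions appear at the first. Wide flat minima appear at the second, the local entropy transition, which is believed to govern learning. We prove a form of this picture for every training set, in the model with Gaussian random features and an arbitrary kernel. Up to universal constants, the width at which flat minima appear is the value of an explicit convex program. No online algorithm succeeds below this width. A polynomial-time online algorithm finds a flat minimum at a width larger by one logarithmic factor, and this factor cannot be removed. We also give a trade-off between width and running time, with nearly matching obstructions for stable algorithms and low-degree polynomials. For data labelled by a random teacher we find the order of each threshold and exhibit an unbounded gap between the two transitions.

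---

How wide must a network be before it can fit a training set, and how wide before an algorithm can find the fit? In convex models the two answers agree. Baldassi, Lauditi, Malatesta, Pacelli, Perugini and Zecchina [1] argued that they separate in a non-convex model, a binary read-out on random features. Using replicas, for Gaussian inputs and a random teacher, they found a *local entropy* (LE) transition beyond the interpolation threshold. There, rare and very dense regions of solutions appear. In their experiments algorithms succeeded only after this point. They asked for rigorous bounds valid for more general data.

If flat minima explain learnability, the link should not depend on a solvable choice of data. In this paper we fix arbitrary inputs and labels, and let only the features be random. We show that one convex function of the data controls both the geometry of the minima and the reach of algorithms. This function is the local entropy of the associated kernel classifier.

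Sec. I reviews earlier work and defines the model. Sec. II gives the phase diagram and the theorems, and Sec. III applies them to the data of [1]. The proofs are in the appendices.

## I. Binary classifiers with arbitrary data

*Related work.* Dense clusters and local entropy were introduced in [2], and a Gaussian form of local entropy is used for training in [3]. A recent review [4] still describes the hard phase of the random features model as a conjecture.

The rigorous results closest to ours treat particular constraint sets, mostly with independent patterns.

- For the binary perceptron, Kim and Roche [5] gave a multistage majority algorithm. Abbe, Li and Sly [6] showed that such algorithms reach wide clusters at small load.
- The exact thresholds of online [7] and Lipschitz [8] algorithms are now known for that model.
- For the symmetric perceptron with small margin, see [9, 10]. Kızıldağ and Li [11] find the online and stable thresholds of random matrix discrepancy up to constants.

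Our constants are not sharp, but the patterns may be correlated in any way, and we locate the flat minima as well as the algorithmic thresholds.

Several ideas are borrowed. Blocks of geometrically decreasing size come from [5]. Conditioning on a prefix to limit online algorithms comes from [10]. The offline gain from flipping extreme columns appears in [11]. Our obstruction is an overlap gap argument of ladder type [12], combined with the positive correlation argument of [13]. Appendix B combines second moments with concentration, as in [14].

*The model.* Fix $P$ patterns with labels $y^\mu=\pm1$. The $N$ features are independent. The values $(\tilde\xi_i^\mu)_{\mu\le P}$ of feature $i$ form a centred Gaussian vector whose covariance $\Sigma$, the kernel, is arbitrary. A *solution* is a $w\in\{\pm1\}^N$ with $y^\mu\sum_iw_i\tilde\xi^\mu_i\ge0$ for all $\mu$.

This includes the Gaussian covariate model on which the calculations of [1] rest, where
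$$\Sigma_{\mu\mu'}=\mu_1^2\langle\xi^\mu,\xi^{\mu'}\rangle/D+\mu_\star^2\delta_{\mu\mu'}. \tag{1}$$
It also includes a Gaussian random projection of any fixed representation of the inputs.

Normalize $\Sigma_{\mu\mu}=1$ and write $y^\mu y^{\mu'}\Sigma_{\mu\mu'}=\langle a_\mu,a_{\mu'}\rangle$, with unit vectors $a_\mu$ spanning $\mathbb R^m$. The features are then equivalent to an $m\times N$ standard Gaussian matrix $G$, with columns $G_i$. A configuration $w$ is a solution exactly when
$$Gw\in C:=\{z:\langle a_\mu,z\rangle\ge0\text{ for all }\mu\}.$$
We assume that $C$ has non-empty interior, since otherwise there is almost surely no solution.

Throughout, $g$ is a standard Gaussian vector. The letters $K,c$ denote positive universal constants that may change from line to line, and subscripts show any dependence. We write $\asymp$ for equality up to such constants.

## II. Flat minima and algorithms vs overparameterization

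The data enter through
$$\varphi(x)=-\log\mathbb P(x+g\in C),\qquad L=\varphi(0),\qquad R(t)=\min\{|x|:\varphi(x)\le t\}.$$
Thus $-\varphi(x)$ is the Gaussian local entropy of the kernel classifier $x$. The radius $R(t)$ is non-increasing and vanishes for $t\ge L$. Define
$$\Lambda=\min\Big\{|x|:\ \langle a_\mu,x\rangle\ge1\ \text{for all }\mu,\quad \varphi(x/\sqrt t)\le t\ \text{for all }t\ge1\Big\}, \tag{2}$$
$$S=\int_0^L\frac{R(t)}{\sqrt t}\,dt .$$
The convex program (2) is the hard-margin support vector machine with a local entropy constraint at every noise level. Lemma 2 gives
$$cL\le\Lambda,\qquad c\Lambda\le S\le K\Lambda\log(2+L).$$

*Phase diagram.* Up to constant factors, every data set has the following three regimes.

1. For $N<L$ there are no solutions, since their expected number is $2^Ne^{-L}$.
2. For $L<N<\Lambda$ solutions exist, by Lemma 3. None is flat, and online algorithms fail.
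3. For $N>\Lambda$ flat solutions exist. For $N>S$ one is found in polynomial time.

*Local entropy transition.* Call a solution $w$ **flat** if, for every integer $1\le k\le N/10$, at least $e^{-k}\binom Nk$ solutions lie at Hamming distance $k$ from $w$. Its local entropy per weight at distance $d\le1/10$ is then at least $H(d)-d-o(1)$, where the binary entropy $H(d)$ is the geometric maximum. We use this quantitative condition in place of the monotonicity criterion of [1].

**Theorem 1.** *For each $p\in(0,1)$ there is a $K_p$ such that, for every data set:*

*(a) if $N\ge K_p\Lambda$, a flat solution exists with probability at least $1-p$;*

*(b) if $N\le\Lambda/K_p$, a flat solution exists with probability at most $p$.*

*Online learning.* An algorithm is online if it chooses $w_i$ from $C$, $N$, $G_1,\dots,G_i$ and private randomness. Polynomial time means polynomial in $N$ and in the description length of $C$, with exact arithmetic on the features.

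**Theorem 2.** *For each $p\in(0,1)$ there is a $K_p$ such that, for every data set:*

*(a) if $N\ge K_pS$, a randomized polynomial-time online algorithm returns a flat solution with probability at least $1-p$;*

*(b) if $N\le\Lambda/K_p$, every online algorithm returns a solution with probability at most $p$.*

*Moreover, there are data sets with arbitrarily large $L$ on which online success with probability $1/2$ requires $N\ge c\Lambda\log(2+L)$.*

So the mere existence of a flat minimum implies efficient learning at a logarithmically larger width. Conversely, the success of any online algorithm implies that flat minima exist at a comparable width.

*Trading width for time.* For algorithms that see all the features at once, the relevant function is
$$V_N(t)=R(t)\sqrt{\frac t{\log(eN/t)}},\qquad 0<t\le N.$$

**Theorem 3.** *The following hold for every data set and $N\ge2$.*

*(a) If $r\ge\log N$ and*
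$$N\ge K\Big(L+r+\int_r^NV_N(t)\,\frac{dt}t\Big),$$
*an algorithm running in time $e^{O(r)}$ times a polynomial finds a solution with probability $1-o(1)$ as $N\to\infty$.*

*(b) Suppose that $N\le V_N(t)/K$ for some $t$ with $K\sqrt{N\log N}\le t\le N$. Put $k=\lfloor ct/\log(eN/t)\rfloor$.*

- *With probability at least $1-e^{-N/3}$, every set of solutions connected by jumps of at most $k$ flips has at most $e^{t/2}$ elements.*
- *Let $1\le T\le t$ be an integer, and let $G'$ be a jointly Gaussian copy of $G$ with entrywise correlation $\theta=1-k/(NT)$. If an algorithm succeeds with probability $p$, its outputs on $G$ and $G'$ (with the same seed) differ in more than $k$ places with probability at least $p^2-e^{-t/(18T)}$.*
- *If $f$ is an $\mathbb R^N$-valued polynomial of degree $o(t)$ with $\mathbb E|f(G)|^2=O(N)$, then $f(G)$ lies within Euclidean distance $\sqrt k/4$ of a solution with probability $o(1)$.*

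Thus time $e^{O(r)}$ suffices above the *integral* of $V_N$ over the scales $t\ge r$. For $r\ge K\sqrt{N\log N}$, degree $o(r)$ fails below its *supremum* over the same scales. The integral is at most $\log N$ times the supremum, and at most a constant times it when $V_N$ decays polynomially away from its peak.

## III. Teacher–student data

Take the data of [1]: standard Gaussian inputs in $\mathbb R^D$, labels given by a teacher perceptron, and the kernel (1). Put $\alpha=P/N$, $\alpha_T=P/D$ and $\nu=\mu_\star/\mu_1$.

**Theorem 4.** *Fix $\alpha_T\ge K$ and let $D\to\infty$. With probability tending to one over the data, the thresholds in $\alpha$ have the following orders. The constants depend only on $\nu$.*

| Activation | Solutions exist | Flat minima and online learning | Theorem 3: algorithm and obstruction |
|---|---|---|---|
| fixed $\nu>0$, such as sign | $\alpha_T^{1/3}$ | $\alpha_T^{1/3}$ | $\alpha_T^{1/3}$ |
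| linear, $\nu=0$ | $\alpha_T/\log\alpha_T$ | $1$ | $\sqrt{\log\alpha_T}$ |

In the last column a polynomial-time algorithm succeeds below the stated order, and polynomials of degree $o(N)$ fail above it. The second row shows that the gap between the two transitions can be arbitrarily large, even with noiseless labels.

## IV. Concluding remarks

The link between flat minima and learning needs no model of the data. Both are governed by the norm $R(t)$ that a kernel classifier requires to reach a given local entropy. The logarithmic corrections are real: online learning can lag behind our flatness threshold, and offline learning can slightly precede it.

We treat Gaussian features and do not prove Gaussian equivalence for other laws. Our constants do not resolve the constant-factor gap predicted in [1] for the sign activation. The lower bounds concern the stated classes of algorithms, and we have not shown that our offline algorithm is stable. We also do not address generalization.

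## References

[1] C. Baldassi, C. Lauditi, E. M. Malatesta, R. Pacelli, G. Perugini, R. Zecchina, arXiv:2110.00683.

[2] C. Baldassi, A. Ingrosso, C. Lucibello, L. Saglietti, R. Zecchina, Phys. Rev. Lett. 115, 128101 (2015).

[3] P. Chaudhari et al., *Entropy-SGD*, ICLR 2017.

[4] R. Zecchina, G. Perrupato, arXiv:2611.34713.

[5] J. H. Kim, J. R. Roche, J. Comput. Syst. Sci. 56, 223 (1998).

[6] E. Abbe, S. Li, A. Sly, *Binary perceptron: efficient algorithms can find solutions in a rare well-connected cluster*, STOC 2022.

[7] S. Jo, T. Lee, arXiv:2609.02124. See also C. Fiedler, J. Jackson, D. Lacker, J. Niles-Weed, arXiv:2605.14149.

[8] D. Zhang, H. Sun, arXiv:2612.20896, and the work of B. Huang, M. Sellke and N. Sun on which it builds.

[9] N. Bansal, J. Spencer, Random Struct. Algorithms 57, 879 (2020).

[10] D. Gamarnik, E. C. Kızıldağ, W. Perkins, C. Xu, FOCS 2022 and COLT 2023.

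[11] E. C. Kızıldağ, S. Li, arXiv:2610.01591.

[12] D. Gamarnik, M. Sudan, Ann. Probab. 45 (2017); A. S. Wein, Math. Stat. Learn. 4 (2022).

[13] B. Huang, M. Sellke, *Strong low degree hardness for stable local optima in spin glasses* (2025).

[14] A. Frieze, Discrete Math. 81, 171 (1990).

[15] L. Lovász, S. Vempala, *Fast algorithms for logconcave functions*, FOCS 2006.

## Appendix A: Preliminary facts

Write $\gamma$ for standard Gaussian measure and $\Pi$ for the projection onto $C$. Besides Gaussian concentration, Prékopa's theorem and the Vapnik–Chervonenkis (VC) bounds, we use four classical inequalities.

- *Nelson.* If $g,g'$ have correlation $\rho$, then $\mathbb P(g,g'\in A)\le\gamma(A)^{2/(1+|\rho|)}$.
- *Šidák.* For a centred Gaussian vector $Z$, $\mathbb P(|Z_\mu|\le s_\mu\ \forall\mu)\ge\prod_\mu\mathbb P(|Z_\mu|\le s_\mu)$.
- *Hoeffding.* A U-statistic of order $d$ in $n$ i.i.d. variables, with kernel in $[0,1]$, exceeds its mean by $s$ with probability at most $e^{-2\lfloor n/d\rfloor s^2}$.
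- *Gordon.* For a standard Gaussian matrix $Z$ with $d$ rows and a set $\mathcal T$ of unit vectors, $\mathbb E\inf_{\lambda\in\mathcal T}|Z\lambda|\ge\sqrt{d-1}-\mathbb E\sup_{\lambda\in\mathcal T}\langle g,\lambda\rangle$.

**Lemma 1.**

*(a) If $\gamma(A)>0$, then $x\mapsto\sqrt{-\log\gamma(A-x)}$ is 1-Lipschitz.*

*(b) If $\gamma(A)\ge e^{-h}$, then $\mathbb P(\operatorname{dist}(g,A)>\sqrt{2h}+u)\le e^{-u^2/2}$.*

*(c) The function $\varphi$ is convex, and $\varphi(x+z)\le\varphi(x)$ for $z\in C$.*

*(d) A law with relative entropy $h$ with respect to $\gamma$ has mean of norm at most $\sqrt{2h}$. If it is supported on $A$, then $h\ge-\log\gamma(A)$.*

*Proof.* For (a), put $h(x)=-\log\gamma(A-x)$. The Cameron–Martin formula and Hölder's inequality with conjugate exponents $s,s'$ give $h(x+v)\le sh(x)+s'|v|^2/2$. Now optimize over $s$. Part (b) is Gaussian isoperimetry. Part (c) follows from Prékopa's theorem and $C+C=C$. Part (d) follows from the variational formula for relative entropy. ∎

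Call $x$ *$B$-admissible* if $\langle a_\mu,x\rangle\ge1$ for all $\mu$ and $\varphi(x/\sqrt t)\le Bt$ for all $t\ge1$. Then $v+|v|x\in C$ for every $v$, so Lemma 1(b) gives
$$\mathbb P\big((1+\sqrt{2B}+u)x+g\in C\big)\ge1-e^{-u^2/2}. \tag{A1}$$

**Lemma 2.**

*(a) $L\le4\Lambda$ and $L\le S\le K\Lambda\log(2+L)$.*

*(b) If $B\ge1$, $x\in C$ and $\varphi(x/\sqrt t)\le Bt$ for all $t\ge1$, then $\Lambda\le K_B(|x|+1)$.*

*(c) Let $M\ge L$. For $1\le2^i\le M$, let $\varphi(y_i)\le2^{i+1}$ and $|y_i|\le R(2^i)+1$. Let $x_0$ be the shortest vector with all $\langle a_\mu,x_0\rangle\ge1$. Then $x=x_0+\sum_i2^{i/2}\Pi y_i$ is 24-admissible, and $|x|\le K(S+\sqrt M)$. In particular $\Lambda\le KS$.*

*Proof.* (a) Lemma 1(a) and the constraint at $t=\Lambda\ge1$ give $\sqrt L\le2\sqrt\Lambda$. Lemma 1(a) also gives $R(t)\ge\sqrt L-\sqrt t$, so $S\ge L$. Finally, $R(t)\le\Lambda/\sqrt t$ for $t\ge1$, and (A1) gives $R(t)\le K\Lambda\sqrt{\log(2/t)}$ for $t\le1$. Integrate.

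(b) Let $b=\mathbb E[x+g\mid x+g\in C]$, so that $|b|\le|x|+\sqrt{2B}$. Under this conditioning $\langle a_\mu,x+g\rangle$ is non-negative with density at most $e^B$. Hence $\langle a_\mu,b\rangle\ge e^{-B}/2$, and $x'=x+2e^Bb$ is $B$-admissible. The vector $\sqrt B(3+\sqrt{2B})x'$ is then 1-admissible: use scaling for $t\ge B$, and (A1) with $u=2$ for $t<B$.

(c) A separating half-space shows that $\operatorname{dist}(y,C)\le\sqrt{2\varphi(y)}$. So $\varphi(\Pi y_i)\le12\cdot2^i$ by Lemma 1(a). Given $t\ge1$, choose $i$ with $t\le2^i<2t$. Lemma 1(c) gives $\varphi(x/\sqrt t)\le12\cdot2^i$, where for $2^i>M$ we use that $\varphi\le L$ on $C$.

If $\varphi(y)\le1/4$, then all $\langle a_\mu,y\rangle\ge1/2$. Hence $|x_0|\le2R(1/4)\le2S$. Since $|\Pi y_i|\le|y_i|$ and $R$ is monotone, the sum has norm at most $K(S+\sqrt M)$. For the last claim take $M=L\ge\log2$ and apply (b). ∎

## Appendix B: An auxiliary hitting lemma

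For $q\ge2$, a *$q$-group* is a jointly Gaussian family $h_1,\dots,h_q$ of standard vectors with pairwise correlation $-1/(q-1)$. The pair $(G_i,-G_i)$ is a 2-group. Any $q$ columns with average $\bar G$ give a $q$-group $h_a=(\bar G-G_a)/\sqrt{1-1/q}$, which is independent of $\bar G$.

A *$(k,q)$-block* consists of $k$ independent $q$-groups. Its *sums* are $X_a=k^{-1/2}\sum_ih_{i,a_i}$ for $a\in[q]^k$. We can write $X_a=\Gamma s_a$, with $\Gamma$ a standard Gaussian matrix and each $s_a$ a unit vector.

**Lemma 3.** *There is a $c_1>0$ such that any Borel set with $\gamma(A)\ge q^{-c_1k}$ contains a sum of a $(k,q)$-block with probability at least $1-Ke^{-c(k^{1/4}+\log q)}$.*

*Proof.*

*Step 1: pairs.* For uniform $a,a'$, the correlation $\rho$ of $X_a$ and $X_{a'}$ is an average of $k$ independent centred variables in $[-1,1]$, each of variance $1/(q-1)$. If $\gamma(A)=e^{-s}$, Nelson's inequality gives
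$$\mathbb E_{a,a'}\mathbb P(X_a,X_{a'}\in A)\le e^{-2s}\,\mathbb Ee^{2s|\rho|}\le2\exp\Big(-2s+\frac{2s^2e^{2s/k}}{k(q-1)}\Big). \tag{B1}$$

*Step 2: sections.* Let $\gamma(A)\ge e^{-\ell}$ with $\ell\ge1$, and let $0\le\delta\le1/2$. The function
$$\psi(y)=\sqrt{-\log\mathbb P(\sqrt{1-\delta}\,g+\sqrt\delta\,y\in A)}$$
is 1-Lipschitz. Let $M$ be its median under $\gamma$. Concentration gives $e^{-\ell}\le\mathbb Ee^{-\psi^2}\le2e^{-M^2/8}$, so $M\le4\sqrt\ell$.

*Step 3: spending part of the block enlarges the target.* Let $\epsilon$ be a small constant, and suppose $4\epsilon^{-4}\le\ell\le\epsilon^2k\log q$. Reserve $\delta k$ groups, with $\delta\in[1/4,1/2]$. Let $X_a=\Gamma s_a$ now denote the sums of the other groups. The reserved groups must hit
$$A'=\{y:\sqrt{1-\delta}\,X_a+\sqrt\delta\,y\in A\text{ for some }a\}.$$
We claim that $\gamma(A')\ge e^{-\ell/16}$ with probability at least $1-2e^{-\epsilon^2\ell}$.

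For an independent $y\sim\gamma$, put
$$Z_r=\mathbf 1\{|\psi(y)-M|\le r\}\;\mathbb E_a\mathbf 1\{\sqrt{1-\delta}X_a+\sqrt\delta y\in A\},\qquad f_r(\Gamma)=\mathbb E_yZ_r .$$
For $r\le\sqrt\ell$, apply (B1) to each section, with $s=\psi(y)^2\le25\ell$. This gives
$$\mathbb EZ_r^2\le\exp\big(-2M^2+O(r\sqrt\ell+\epsilon^2\ell)\big). \tag{B2}$$
Take $r_0=\epsilon^2\sqrt\ell\ge2$. Then $\mathbb Ef_{r_0}\ge e^{-M^2-O(\epsilon^2\ell)}$. By the Paley–Zygmund inequality, the event $f_{r_0}\ge\mathbb Ef_{r_0}/2$ has probability at least $e^{-O(\epsilon^2\ell)}$. By Lemma 1(b), except with probability $e^{-\epsilon^2\ell}$, the matrix $\Gamma$ is within Frobenius distance $O(\epsilon\sqrt\ell)$ of some $\Gamma_0$ in that event.

Passing from $\Gamma_0$ to $\Gamma$ moves each $X_a$ by $O(\epsilon\sqrt\ell)$. This is compensated by translating $y$ by a vector $v_a$ of norm $O(\epsilon\sqrt\ell)$, which changes $\psi$ by at most $|v_a|$. By Lemma 1(a), any set $E$ satisfies $\gamma(E+v_a)\ge\gamma(E)^{1+\epsilon}e^{-O(\epsilon\ell)}$. Jensen's inequality over $a$ therefore gives, for a fixed $r=O(\epsilon\sqrt\ell)$,
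$$f_r(\Gamma)\ge f_{r_0}(\Gamma_0)^{1+\epsilon}e^{-O(\epsilon\ell)}\ge e^{-M^2-O(\epsilon\ell)}.$$
By (B2) and Markov's inequality, $\mathbb E_yZ_r^2\le e^{-2M^2+O(\epsilon\ell)}$ except with probability $e^{-\epsilon\ell}$. Hence $\gamma(A')\ge f_r^2/\mathbb E_yZ_r^2\ge e^{-O(\epsilon\ell)}$. This proves the claim for small $\epsilon$.

*Step 4: iteration.* Set $c_1=\epsilon^2\le1/32$ and $\ell_*=\max(k^{1/4},\frac12\log q)$. We may assume that $\ell_*$ is large. Let $\ell_j=16^{-j}\epsilon^2k\log q$, and let $J$ be the first index with $\ell_J\le\ell_*$. Then $16^J\le k$.

Apply Step 3 $J$ times. The first time, reserve the largest power of two not exceeding $k/2$, and afterwards reserve half. Except with probability $Ke^{-c\ell_*}$, we are left with $k'\ge k^{3/4}/2$ groups and a target of measure at least $e^{-\ell_*}$.

If $\ell_*=\frac12\log q$, use the $q$ sums with constant $a$. Their pairwise correlation is $-1/(q-1)$. By the inequalities of Nelson and Chebyshev, all of them miss with probability at most $Kq^{-1/2}$.

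If $\ell_*=k^{1/4}$, then $J\ge1$ and $k'$ is a power of two. The sums with all $a_i\in\{1,2\}$ have the form
$$\sqrt\delta\,y+\sqrt{(1-\delta)/k'}\sum_i\pm g_i,$$
with $\delta\le1/2$ and independent standard $y,g_i$. By Step 2, except with probability $e^{-\ell_*/2}$, the normalized signed sum has a target of measure at least $e^{-25\ell_*}$.

Let $n$ be the least power of two above $(25\ell_*)^2$. Split the $g_i$ into $n$ equal batches, and sign each batch by a given row of a Hadamard matrix of order $k'/n$. The rows produce $k'/n\ge c\ell_*$ independent $(n,2)$-blocks. By (B1) and the second moment method, each hits the target with probability at least $c$. ∎

## Appendix C: The local entropy transition

### 1. Existence of flat solutions

**Lemma 4.** *For each $B$ there is a $\lambda$ with the following property. Let $x$ be $B$-admissible, and let $\mathcal H$ be a set of at least $0.9N$ columns. With probability at least $1-K_Be^{-N^c}$, every $w$ that equals $+1$ on $\mathcal H$ and has $Gw\in C+\lambda x$ is flat.*

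*Proof.* Call $I\subset\mathcal H$ *good* if $\lambda x-2\sum_{i\in I}G_i\in C$. Flipping a good set in $w$ gives a solution. A *system* is a list of $k$ disjoint pairs in $\mathcal H$. It is good if one of its $2^k$ transversals is good. Let $\delta_k$ be the probability that a fixed system is bad.

As $I$ runs over the transversals, $-2\sum_IG_i=\sqrt{2k}\,(g+X_a)$, where $g$ is independent of a $(k,2)$-block with sums $X_a$. Put $x_k=\lambda x/\sqrt{8k}$ and $\eta=c_1\log2/16$. The system is good if $2x_k+g+X_a\in C$ for some $a$.

By admissibility and Lemma 1(c), there are $\lambda_0,k_0$ such that $\varphi(x_k)\le\eta k$ whenever $\lambda\ge\lambda_0$ and $k\ge k_0$. Except with probability $e^{-\eta k/2}$, we then have $\operatorname{dist}(x_k+g,C)\le3\sqrt{\eta k}$. In that case $\varphi(2x_k+g)\le16\eta k$ by Lemma 1(a,c). Lemma 3 now gives $\delta_k\le Ke^{-ck^{1/4}}$.

Enlarge $k_0$ so that this bound is at most $1/40$ for $k\ge k_0$. Then enlarge $\lambda$ so that, by (A1), $\delta_k\le1/40$ also for $k<k_0$.

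The fraction of bad systems is a U-statistic of order $2k$. Use Hoeffding's inequality for $k\le\sqrt N$ and Markov's inequality for larger $k$. With the stated probability, this fraction is at most $1/20$ for all $k\le N/10$.

A uniform transversal of a uniform system is a uniform $k$-subset of $\mathcal H$. A uniform $k$-subset of $[N]$ lies in $\mathcal H$ with probability at least $0.8^k$. So the fraction of good $k$-sets is at least $0.95\cdot2^{-k}\cdot0.8^k\ge e^{-k}$. ∎

*Proof of Theorem 1(a).* Let $x$ solve (2). Take $|\mathcal H|=\lceil0.9N\rceil$, $n=N-|\mathcal H|$ and $Y=\sum_{\mathcal H}G_i$. For a small constant $\epsilon$, except with probability $e^{-\epsilon^2N/2}$, we have $\operatorname{dist}(Y,C)\le\sqrt{2LN}+\epsilon N$. For $N\ge K\Lambda$ it follows that
$$\varphi\Big(\frac{Y-\lambda x}{\sqrt n}\Big)\le\Big(\sqrt L+\frac{\operatorname{dist}(Y,C)+\lambda\Lambda}{\sqrt n}\Big)^2\le c_1n\log2 .$$
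By Lemma 3, the other $n$ columns can be signed so that $Gw\in C+\lambda x$. Now apply Lemma 4. All failure probabilities tend to zero with $N$, uniformly in the data, and $N\ge K_p$. ∎

### 2. The two converses

The next lemma turns information about a random solution into a deterministic point of high local entropy.

**Lemma 5.** *Suppose $Y=z+\sigma\zeta\in C$ almost surely. Here $z$ is integrable, $\sigma\in[\sigma_0,2\sigma_0]$ with $\sigma_0>0$, and both are $\mathcal F$-measurable. Let $h$ be the expected relative entropy, with respect to $\gamma$, of the law of $\zeta$ given $\mathcal F$. Then $\varphi(\mathbb EY/\mathbb E\sigma)\le18h$.*

*Proof.* Lemma 1(d) gives $\mathbb E\varphi(z/\sigma)\le h$ and $|\mathbb E\sigma\zeta|\le2\sigma_0\sqrt{2h}$. The map $(z,\sigma)\mapsto\sigma\varphi(z/\sigma)$ is convex, so $\varphi(\mathbb Ez/\mathbb E\sigma)\le2h$. Conclude by Lemma 1(a). ∎

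In both converses, a solution $w$ is defined on an event of probability at least $p$. We condition on that event and put $x=\mathbb E[Gw]\in C$. The law of $Gw/\sqrt N$ has density at most $2^N/p$ with respect to $\gamma$. Hence $|x|\le K_pN$ and $L\le K_pN$. It suffices to prove
$$\varphi(x/\sqrt k)\le K_pk\qquad\text{for integers }1\le k\le N/200. \tag{C1}$$
Indeed, $\varphi(x/\sqrt t)$ is non-decreasing in $t$ and at most $L$. So (C1) extends to all real $t\ge1$, and Lemma 2(b) gives $\Lambda\le K_pN$.

*Proof of Theorem 2(b).* Let $\mathcal F$ be generated by the seed and the first $N-k$ columns. Write $Gw=z+\sqrt k\,\zeta$, where $z$ is the signed sum of those columns. There are $2^k$ choices of the last signs. So the joint law of the seed, the prefix and $\zeta$ has density at most $2^k/p$ with respect to the original law of the seed and prefix times $\gamma$. Thus $h\le k\log2+\log(1/p)$, and Lemma 5 gives (C1). ∎

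*Proof of Theorem 1(b).* Let $w$ be the lexicographically first flat solution. Put $W_i=w_iG_i$, $X=\sum_iW_i$ and $Z_I=\sum_{i\in I}W_i$. Fix $k\le N/200$ and let $n=\lfloor N/(200k)\rfloor$.

Choose sets $I_1,\dots,I_n$ in turn, and write $U_j=I_1\cup\dots\cup I_{j-1}$. The set $I_j$ is uniform among the $k$-sets $I$ with $X-2Z_I\in C$ and $|I\cap U_j|\le k/2$. The second condition excludes a fraction at most $2^k200^{-k/2}\le e^{-k}/2$ of all $k$-sets. By flatness, a fraction at least $e^{-2k}$ is eligible.

Let $\mathbb P_0$ be the law under which $W$ is standard Gaussian and the $I_j$ are independent and uniform. The law of $(W,I_1,\dots,I_n)$ has density at most $2^Ne^{2kn}/p$ with respect to $\mathbb P_0$. Its relative entropy is therefore at most $K_pN$.

Let $\mathcal F_j$ be generated by all the sets, by $X$, and by $(W_i)_{i\in U_j}$. Put $k_j=|I_j\setminus U_j|\in[k/2,k]$. Under $\mathbb P_0$ and given $\mathcal F_j$, the vector $Y_j=X-2Z_{I_j}$ is Gaussian, with some mean $z_j$ and with variance per coordinate
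$$\sigma_j^2=4k_j\Big(1-\frac{k_j}{N-|U_j|}\Big)\in[k,4k].$$
Write $Y_j=z_j+\sigma_j\zeta_j$. Since $\zeta_j$ is $\mathcal F_{j+1}$-measurable, the chain rule shows that the entropies $h_j$ of Lemma 5 sum to at most $K_pN$. Some $j$ therefore has $h_j\le K_pk$, and so $\varphi(\mathbb EY_j/\mathbb E\sigma_j)\le K_pk$.

The law of $Z_{I_j}/\sqrt k$ has density at most $2^ke^{2k}/p$ with respect to $\gamma$. Hence $|\mathbb EY_j-x|=2|\mathbb EZ_{I_j}|\le K_pk$. Lemma 1(a) gives $\varphi(x/\mathbb E\sigma_j)\le K_pk$. Since $\mathbb E\sigma_j\ge\sqrt k$, this proves (C1). ∎

## Appendix D: The algorithms

We prove Theorems 2(a) and 3(a) together. Each block of columns cancels the error left by the previous one. The noise that it adds is mostly absorbed by a point of high local entropy, set aside in advance.

*Blocks.* In the online case let $r\ge1$ be a large constant depending on $p$. Fix a small universal $\epsilon$. The constants in the theorems are chosen after $\epsilon$. Put $t_j=\epsilon^3N2^{-j}$ for $1\le j\le J$, where $J\ge2$ is the last index with $t_j\ge2r$. Put
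$$q_j=2\ \text{(online)},\qquad q_j=\lceil2^{j/2}\rceil\ \text{(offline)},\qquad k_j=\Big\lceil\frac{t_j}{\epsilon^2\log q_j}\Big\rceil .$$
Then $k_j\ge\epsilon^{-2}$, $t_j\le\epsilon^2k_j\log q_j\le2t_j$ and $\sum_jk_jq_j\le N/10$.

Online, block $j$ consists of $k_j$ freely signed columns, and $\sigma_j^2=k_j$. Offline, it consists of $k_j$ groups of $q_j$ columns, with exactly one minus sign in each group. Such a group contributes $(q_j-2)\bar G+2\sqrt{1-1/q_j}\,h_a$, and we set $\sigma_j^2=4k_j(1-1/q_j)$. The remaining columns form $\mathcal H$. They come first and get the sign $+1$. In both cases
$$Gw=Y_0+\sum_j\sigma_jX^{(j)} .$$
Here $X^{(j)}$ is a sum of our choice from a $(k_j,q_j)$-block. The vector $Y_0$ is an isotropic centred Gaussian of variance at most $N$ per coordinate. The blocks and $Y_0$ are independent.

*Centres.* Compute points $x_j$ with $\varphi(x_j)\le2t_j$ and $|x_j|\le R(t_j)+1$. They depend only on $C$. A Gaussian restricted to a polyhedron can be sampled, and its mass estimated to small relative error, in randomized polynomial time [15]. This gives estimates of $\varphi$ and of $\nabla\varphi(x)=-\mathbb E[g\mid x+g\in C]$.

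On the ball of radius $N$, $\varphi$ is convex with polynomially bounded gradient. For each integer radius up to $N$, projected stochastic gradient descent finds a minimizer to within $1/4$, and we estimate its value to within $1/4$. We take the smallest radius whose estimate is at most $t_j+1/2$.

Offline, put $z_*=0$. Online, compute in the same way the vector $x$ of Lemma 2(c) with $M=N$. Put $z_*=(\lambda+6\sigma_J\sqrt{t_J})x$, with $\lambda$ from Lemma 4, and note that $\sigma_J\sqrt{t_J}\le K_\epsilon r$.

Set $z=z_*+\sum_j\sigma_jx_j$. By monotonicity of $R$, the product $\sigma_jR(t_j)$ is at most $K_\epsilon\int_{t_j/2}^{t_j}R(t)\,dt/\sqrt t$ online. It is at most $K_\epsilon\int_{t_j/2}^{t_j}V_N(t)\,dt/t$ offline. Also $\sum_j\sigma_j\le K\sqrt N$. The hypotheses therefore give $|z|+\sqrt{2LN}\le\epsilon^2N$.

*Residuals.* Put $v_0=Y_0-\Pi Y_0-z$. By Lemma 1(b), $|v_0|\le2\epsilon^2N$ except with probability $e^{-\epsilon^4N/2}$. After choosing $X^{(j)}$, put
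$$v_j=(\mathrm{Id}-\Pi)\big(v_{j-1}+\sigma_jx_j+\sigma_jX^{(j)}\big).$$
Each projection is a convex quadratic program. By induction,
$$Y_0+\sum_{i\le j}\sigma_iX^{(i)}\in C+v_j+z_*+\sum_{i>j}\sigma_ix_i . \tag{D1}$$

*One step.* Drop the index $j$, and let $v=v_{j-1}$ and $u=-v/|v|$ (any unit vector if $v=0$). The number $m_q=\mathbb E\max_a\langle u,h_a\rangle$ lies between $c\sqrt{\log q}$ and $\sqrt{2\log q}$. In the first $n=\lfloor|v|\sqrt k/(\sigma m_q)\rfloor$ groups choose the maximizing $a$, and in the others choose $a=1$. For single columns this rule is online. It is feasible, meaning $n\le k$, provided that
$$|v_{j-1}|\le c\,\sigma_j\sqrt{t_j}/\epsilon . \tag{D2}$$

The choices depend only on components along $u$. So the component of $X$ orthogonal to $u$ is standard Gaussian. Complete it to a standard vector $g$ using an independent coordinate along $u$.

The variable $\langle u,X\rangle$ is a 1-Lipschitz function of the block. Its mean is within $m_q/\sqrt k\le\sqrt t$ of $|v|/\sigma$. Hence $|v+\sigma X-\sigma g|\le3\sigma\sqrt t$ except with probability $4e^{-t/2}$. By Lemma 1(b), $\operatorname{dist}(x_j+g,C)\le3\sqrt t$ except with probability $e^{-t/2}$. Outside these events,
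$$|v_j|\le6\sigma_j\sqrt{t_j}.$$
The ratios $\sigma_j/\sigma_{j+1}$ are bounded independently of $\epsilon$. For small $\epsilon$, the last bound therefore implies (D2) at step $j+1$. At step 1 the right side of (D2) is at least $c\epsilon N\ge2\epsilon^2N$. The steps fail with total probability at most $Ke^{-r}$.

*The last block.* Online, run all $J$ steps. Since $v_J+|v_J|x\in C$, (D1) gives $Gw\in C+\lambda x$. By Lemma 4, $w$ is flat.

Offline, run $J-1$ steps. Lemma 1(a) gives
$$\varphi(x_J+v_{J-1}/\sigma_J)\le Kt_J\le c_1k_J\log q_J,$$
where $K$ does not depend on $\epsilon$. By Lemma 3 and (D1), some sum of the last block completes a solution. The failure probability tends to zero because $k_J\log q_J\ge\log N$. Exhaustive search examines $q_J^{k_J}=e^{O(r)}$ sums. ∎

## Appendix E: The obstruction to stable algorithms

We prove Theorem 3(b). Choose the constant in the definition of $k$ so that $25k\log(eN/25k)\le t/4$. For large $K$, the hypothesis gives $R(t)\ge4N/\sqrt k$.

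*A uniform small-ball bound.* Let $R(t)u$, with $|u|=1$, be the shortest vector in the convex set $\{\varphi\le t\}$. Then $\varphi(y)>t$ whenever $\langle u,y\rangle<R(t)$. Put $C'=C\cap\{\langle u,\cdot\rangle\le2N\}$. We claim that
$$\mathbb P(z+\sigma g\in C')\le e^{-t}\qquad\text{for all }z\text{ and all }\sigma\ge\sqrt k . \tag{E1}$$
If $\langle u,z/\sigma\rangle<R(t)$, this follows from $\varphi(z/\sigma)>t$. Otherwise the event forces $\langle u,g\rangle\le-R(t)/2$, which has probability at most $e^{-2N^2/k}\le e^{-t}$.

*Forbidden sequences.* Let $n=2\lceil2N/t\rceil$, so that $4N/t\le n\le6N/t$. Let $G^0,\dots,G^{nT}$ be the stationary Gaussian Markov chain with one-step correlation $\theta$. Collecting the independent innovations in one standard matrix $\Gamma$, we have $G^iw=\Gamma(\beta_i\otimes w)$. Here $\beta_i$ is a unit vector supported on the coordinates $0,\dots,i$, and $\langle\beta_i,\beta_{i'}\rangle=\theta^{|i-i'|}$.

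A *ladder* is a sequence $s_j=\beta_{i_j}\otimes w_j$, for $0\le j\le n$, with $w_j\in\{\pm1\}^N$ and $i_0=0$, such that for $j\ge1$
$$0\le i_j-i_{j-1}\le T,\qquad \sqrt k\le\operatorname{dist}\big(s_j,\operatorname{span}(s_0,\dots,s_{j-1})\big)\le5\sqrt k .$$

We count ladders. Fix the earlier terms and $i_j$. Applying the contraction $\beta_{i_j}^{\top}\otimes\mathrm{Id}$ shows that $w_j$ is within $5\sqrt k$ of a fixed subspace of dimension at most $n$. So $w_j$ differs in at most $25k$ places from a sign pattern of that subspace. By Sauer's lemma there are at most $(N+1)^n$ such patterns. Since $t\ge K\sqrt{N\log N}$, the number of choices for $s_j$ is at most
$$(T+1)(N+1)^n(eN/25k)^{25k}\le e^{t/2}. \tag{E2}$$

By (E1) and successive conditioning, a fixed ladder has all $\Gamma s_j\in C'$ with probability at most $e^{-nt}$. Except with probability $(6N+1)e^{-N/2}$, we have $|(G^i)^\top u|\le2\sqrt N$ for all $i$. In that case $G^iw\in C$ implies $G^iw\in C'$. Therefore
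$$\mathbb P(\text{some ladder has all }\Gamma s_j\in C)\le2^Ne^{-nt/2}+(6N+1)e^{-N/2}\le e^{-N/3}. \tag{E3}$$

*Clusters.* In a connected set of solutions for $G^0$, build a ladder greedily with all $i_j=0$. Each jump has Euclidean length at most $2\sqrt k$. So we can continue as long as some member is at distance at least $\sqrt k$ from the current span. Outside the event in (E3), the construction stops early. The whole set then lies within $\sqrt k$ of a subspace of dimension at most $n$, and the count (E2) bounds its size.

*Stable algorithms.* Fix a deterministic algorithm. Call a step of the chain *good* if both outputs are solutions and they differ in at most $k$ places. Let $p_2$ be the probability that a step is good.

Suppose that all $nT$ steps are good, with outputs $w^i$. The vector $\beta_i\otimes w^i$ moves by at most $2\sqrt k+\sqrt{2k/T}<4\sqrt k$ per step. After $T$ steps, its squared distance from the span of all vectors up to the starting time is at least $N(1-\theta^{2T})\ge k$. Repeatedly stopping when the distance from the span of the chosen vectors first reaches $\sqrt k$ therefore produces a ladder.

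The chain is reversible and goodness is symmetric. So the probability that all steps are good is $\langle1,Q^{nT}1\rangle$ for a self-adjoint operator $Q$ with $\langle1,Q1\rangle=p_2$. Since $nT$ is even, Jensen's inequality for the spectral measure bounds this below by $p_2^{nT}$. With (E3) we obtain
$$p_2\le e^{-t/(18T)}. \tag{E4}$$
The Gaussian noise operator is positive semidefinite and fixes constants. Hence an event of probability $p$ holds for both $G$ and $G'$ with probability at least $p^2$. This proves the second claim. For a randomized algorithm, average over the seed.

*Polynomials.* If $f$ has degree at most $\Delta\ge1$, its Hermite expansion gives
$$\mathbb E|f(G)-f(G')|^2\le2\Delta(1-\theta)\,\mathbb E|f|^2=O(\Delta k/T).$$
Round $f$ to a solution within distance $\sqrt k/4$ whenever there is one, and let $p$ be the probability of this event. If both roundings exist and $|f(G)-f(G')|\le\sqrt k$, the step is good. By (E4), $p^2\le e^{-t/(18T)}+O(\Delta/T)$. Take $T=\lceil\sqrt{\Delta t}\rceil$. ∎

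## Appendix F: Explicit data sets

### 1. The logarithm in Theorem 2 is necessary

For $m=2^J$, take the polyhedral cone
$$C=\Big\{z\in\mathbb R^m:\ z_0\ge m\sum_{i=1}^{m-1}i^{-3/2}|z_i|\Big\}.$$
Fix $t\ge1$. The event that $|g_i|\le(i/t)^{3/2}$ for all $i\le t$ has probability at least $e^{-Kt}$. Independently, $g_0\ge0$ and $\sum_{i>t}i^{-3/2}|g_i|\le K/\sqrt t$ both hold with probability at least $1/4$. So $\varphi(Kme_0/\sqrt t)\le Kt$, and Lemma 2(b) gives $\Lambda\le Km$.

Now let $z=Gw$ for an online algorithm. Take $n=2^j\le\min(N,m/2)$ and condition on the seed and the first $N-n$ columns. The vector $(z_i)_{n\le i<2n}$ is one of $2^n$ shifted Gaussians of variance $n$. By the volume of the $\ell_1$ ball, for small $c$ its $\ell_1$ norm is below $cn^{3/2}$ with probability at most $10^{-n}$.

Also $z_0\le10N$ with probability at least $0.9$. Summing over $j$, success with probability $1/2$ forces $N\ge cm\log(1+\min(N,m))$. Hence $N\ge cm\log m\ge c\Lambda\log(2+L)$. By Theorem 2(a), $L\to\infty$ as $m\to\infty$. ∎

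### 2. Proof of Theorem 4

Rotate the teacher to $e_1$. Then $y^\mu\xi^\mu=(|u_\mu|,\zeta_\mu)$, with independent standard Gaussians $u_\mu\in\mathbb R$ and $\zeta_\mu\in\mathbb R^{D-1}$. We may describe $C$ by the vectors $b_\mu=(y^\mu\xi^\mu/\sqrt D,\ \nu e_\mu)$. Rescaling the constraints or adding unconstrained directions changes none of $L,R,\Lambda,S$. Write $\vartheta=(\vartheta_1,\vartheta')$ for the first $D$ coordinates. All statements about the data below hold with probability tending to one.

All $|b_\mu|^2$ are at most $2+\nu^2$. Šidák's inequality and the law of large numbers give two bounds for $1\le\rho\le\alpha_T$. It suffices to check them for $\rho$ in a finite dyadic grid:
$$\varphi(\rho\sqrt D\,e_1)\le K_\nu P/\rho, \tag{F1}$$
$$\varphi(\lambda x)\le K_\nu(P/\rho)e^{-c_\nu\lambda^2}\quad\text{if }\lambda\ge1\text{ and all }\langle b_\mu,x\rangle\ge\max(1,\rho|u_\mu|). \tag{F2}$$

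*The case $\nu>0$.* Here the constants depend on $\nu$. Put $\rho=\alpha_T^{1/3}$ and $\ell=D\rho^2=P/\rho$.

For fixed $\vartheta$, average over the data and the other $P$ coordinates. Each constraint fails independently, with probability at least $\pi^{-1}\arctan(\nu\sqrt D/|\vartheta_1|)$. Splitting at $|\vartheta_1|=\sqrt\ell$ gives $\mathbb E\gamma(C)\le3e^{-c\ell}$. By Markov's inequality, $L\ge c\ell$.

Next take $x=(\rho\sqrt D\,e_1,h)$ with $h_\mu=(1-\rho|u_\mu|)_+/\nu$. This vector satisfies the condition in (F2), and $|x|^2\le K\ell$. Hence $L\le K\ell$ by Lemma 1(a), and $R(t)\le K\sqrt{\ell\log(e+\ell/t)}$. It follows that $S\le K\ell$. Thus $L\asymp\Lambda\asymp S\asymp P/\alpha_T^{1/3}$, which is the first row.

*The case $\nu=0$: lower bounds.* For a large constant $K_0$, at least $K_0D/2$ patterns have $|u_\mu|\le K_0/\alpha_T$. By the VC theorem, for every unit vector $e$ one of them has $\langle\zeta_\mu,e\rangle\le-1$. So $C\subset\{|\vartheta'|\le K_0|\vartheta_1|/\alpha_T\}$. For $|x|\le\rho\sqrt D$, bounding the Gaussian density gives
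$$e^{-\varphi(x)}\le2e^{-\rho^2D/2}+(K\rho/\alpha_T)^{D-1}.$$
Taking $\rho=\sqrt{\alpha_T}$ gives $L\ge cD\log\alpha_T$. Taking $\rho=c\alpha_T$ gives $R(D)\ge c\alpha_T\sqrt D$. Therefore $\Lambda\ge\sqrt D\,R(D)\ge cP$. Theorem 3(b) applies with $t=D$ whenever $D\le N\le cP/\sqrt{\log\alpha_T}$. For $N<D$ there are no solutions with high probability.

*The case $\nu=0$: upper bounds.* The event $\vartheta_1\ge\sqrt D$ has probability at least $e^{-KD}$. The standard density of $\vartheta'$ is at least $\alpha_T^{-D}$ times the Gaussian density of variance $\alpha_T^{-2}$. Under the latter law, Šidák's inequality shows that all $|\langle\zeta_\mu,\vartheta'\rangle|\le\sqrt D|u_\mu|$ with probability at least $e^{-KD}$. Hence $L\le KD\log\alpha_T$.

We also need a margin. Fix a small constant $\eta$. Consider probability vectors $\lambda$ with $\sum_\mu\lambda_\mu|u_\mu|\le\eta/\alpha_T$. With $\beta_\mu=1-\alpha_T|u_\mu|/\eta$, they satisfy $\langle\beta,\lambda\rangle\ge0$. Their directions therefore have Gaussian width at most $\mathbb E|(g+\beta)_+|\le K\sqrt{\eta D}$.

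Gordon's inequality and concentration give $|\sum_\mu\lambda_\mu\zeta_\mu|\ge\sqrt D|\lambda|/2$ for all these $\lambda$. At least half the mass of $\lambda$ lies on the patterns with $|u_\mu|\le2\eta/\alpha_T$, of which there are at most $D$. So this norm is at least $1/4$.

Thus the convex hull of the $y^\mu\xi^\mu$ is at distance at least $\eta/\alpha_T$ from the origin. Some unit vector $\vartheta_*$ then has all $\langle y^\mu\xi^\mu,\vartheta_*\rangle\ge\eta/\alpha_T$. The vector $x=\alpha_T\sqrt D(e_1+\vartheta_*/\eta)$ satisfies the condition in (F2) with $\rho=\alpha_T$. Together with (F1), this gives
$$R(t)\le K\alpha_T\sqrt{D\log(e+D/t)}\quad(t>0),\qquad R(t)\le KP\sqrt D/t\quad(KD\le t\le L).$$
Hence $S\le KP$. If $N\ge KP/\sqrt{\log\alpha_T}$, then $\log(eN/t)\ge c\log\alpha_T$ for all $t\le L$. So Theorem 3(a) applies with $r=\log N$. This completes the second row. ∎
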